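# Robust functional ANOVA model with t-process under arbitrary error laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional ANOVA model with Gaussian process random effects and t errors is known to have bounded influence functions, and to be information consistent when the t law is correct. We determine its behaviour when that law is wrong. The main result is a two-sided, finite-sample formula for the information loss, with exact constants and a power-saving remainder. It holds for every design and every bounded true curve, and the errors may be contaminated, dependent and without moments. From it we obtain the limit of the estimated kernel amplitude under any error law without a dominant atom. For the squared exponential kernel the limit is always the true value. For a Matérn kernel we find the exact range of possible limits and the threshold at which it becomes unbounded.

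## 1. Introduction

When curves are recorded under several conditions, each subject usually departs from its group mean in its own way, and some readings are outliers. Zhang, Chen, Wang and Wu (2018) handle both features with the model
$$
y_{ij}(t)=\mu(t)+\alpha_i(t)+\tau_{ij}(u_{ij}(t))+\varepsilon_{ij}(t),\qquad j\le J_i,\ i\le I,\qquad \sum_i\alpha_i=0. \tag{1.1}
$$
The individual effect $\tau_{ij}$ is a Gaussian process (GP) in a covariate $u_{ij}(t)$, and the errors have a t likelihood. Their Theorem 1 states that the estimators have bounded influence functions. Their Theorem 2 states that the Kullback–Leibler risk from $n$ readings is $o(n)$, provided the error law is correct and the true effect lies in the reproducing kernel Hilbert space (RKHS).

The second theorem follows the upper bound of Seeger, Kakade and Foster (2008), as do those of Wang and Shi (2014) and Wang, Shi and Lee (2017). Van der Vaart and van Zanten (2011) obtain rates outside the RKHS. The closest sharp result we know is that of Jin, Banerjee and Montúfar (2022). They prove a three-term formula for Gaussian errors, assuming a random design, power-law spectra and bounds on the eigenfunctions.

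For other likelihoods, the fixed-dimensional expansion is due to Clarke and Barron (1990), and the trace correction for misspecification to Takeuchi (1976). Bhattacharya and Pati (2020) and Nava and Sigrist (2026) study Laplace approximation under misspecification. The high-dimensional results of Spokoiny (2022) and Katsevich and Katsevich (2026) are very accurate, but need concavity or a single dominant mode. A t likelihood has neither property in general.

This paper proves a three-term formula for the t likelihood without assuming that it is correct. There is no condition on the design, the eigenfunctions or the smoothness of the true effect, and the posterior may have many modes. The formula gives a necessary and sufficient condition for information consistency. It also gives the exact bias of the amplitude estimator under any amount of contamination, whereas an influence function describes only an infinitesimal amount.

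The use of coverings and transport to bound a free energy comes from mean-field theory (Chatterjee and Dembo, 2016; Eldan, 2018; Augeri, 2021). We apply it around a data-dependent Gaussian measure, using the fact that only a limited number of fitted values can be far from the truth.

Section 2 sets out the model, Section 3 states the theorems, Section 4 gives examples and Section 5 concludes. The appendices contain the proofs.

## 2. Robust functional ANOVA model

Fix $\nu>1$, and put $q=2\nu+1$ and $s^2=2(\nu-1)\sigma^2$. The working density of one error is
$$
p_s(e)=c_\nu s^{-1}\exp\{-\rho_s(e)\},\qquad \rho_s(e)=\frac q2\log(1+e^2/s^2).
$$
We use the product of these densities over the readings. This is the likelihood with which Zhang et al. compute in their Section 2.2 and Appendix A. Their display (2.2) describes a multivariate t law with one shared scale, which we do not treat.

### 2.1. Prediction

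Consider one curve with its mean removed, and drop the indices $i,j$. Let $u_1,\dots,u_n\in\mathcal X$ be its covariate values and $K=(k(u_l,u_{l'}))$ the kernel matrix. The product of the one-step predictive densities is
$$
p_{TP}(Y)=\int\prod_{l=1}^n p_s(y_l-x_l)\,N(dx;0,K). \tag{2.1}
$$
Let $\mathcal H_n$ be the range of $K$, with $\|f\|_K^2=f^\top K^\dagger f$, where $K^\dagger$ is the pseudo-inverse. We write $|\cdot|$ for the Euclidean norm and $\mathbf I$ for the identity. The effective dimension is
$$
d_n(x)=\operatorname{tr}\{xK(\mathbf I+xK)^{-1}\},\qquad d_n=d_n(1).
$$
We assume the following throughout.

**(K)** There are $a\in(0,1)$ and $C_0$ such that $k(u,u)\le C_0$ and, for every $\epsilon>0$, the unit ball of the RKHS is covered by at most $\exp(C_0\epsilon^{-2a})$ sup-norm balls of radius $\epsilon$.

On a cube this holds for the kernel of Zhang et al. and for every Matérn kernel (Section 4).

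### 2.2. Parameter estimation

The functions $\mu,\alpha_i$ are expanded in a fixed B-spline basis with coefficient matrix $B$. Curve $(i,j)$ has kernel $\theta_{ij}k$, with unknown amplitude $\theta_{ij}$. The estimators $(\hat B,\hat s,\hat\theta_{ij})$ maximize the sum over curves of the logarithm of (2.1), minus a fixed continuous penalty in $B$. The search is over a compact set of matrices $B$, with $s\in[s_-,s_+]$ and $\theta_{ij}\in[\theta_-,\theta_+]$, both intervals in $(0,\infty)$.

## 3. Asymptotic properties

### 3.1. Robustness

Each $\theta_{ij}$ is estimated from one curve, so we fix the number of curves and let $n\to\infty$.

Let $\mathcal Q$ be the set of laws on $\mathbb R$ whose atoms all have mass below $1-1/q$. For $Q\in\mathcal Q$, the function
$$
R(m,s)=\log s+\int\{\rho_s(e-m)-\rho_1(e)\}\,dQ(e)
$$
has a unique minimizer $(m_Q,s_Q)$, which is weakly continuous in $Q$. This is due to Dudley, Sidenko and Wang (2009), extending Kent and Tyler (1991). Put
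$$
w(e)=\frac{(e-m_Q)^2}{s_Q^2+(e-m_Q)^2},\qquad v=\int w(1-w)\,dQ,\qquad b(Q)=\frac{q^2v}{q-1-2qv}.
$$
Two more conditions are needed.

**(S)** There is $\gamma\in[0,1)$ such that, for each curve, $d_n\to\infty$ and $d_n(x)/d_n\to x^\gamma$ for all $x>0$. The values of $d_n$ for different curves have the same order.

**(T)** The true mean functions lie in the spline space. The effects $\tau_{ij}\sim GP(0,\theta^0_{ij}k)$ have bounded paths. The errors are i.i.d. with law $Q\in\mathcal Q$ and are independent of the effects. Also $s_-<s_Q<s_+$, and the search set contains the true mean functions shifted by any constant near $m_Q$.

**Theorem 1.** *Assume (K), (S) and (T). In probability, $\hat s\to s_Q$ and $\hat\theta_{ij}$ converges to the point of $[\theta_-,\theta_+]$ nearest to $\theta_{ij}^0T(Q)$, where*
$$
T(Q)=\frac{1-\gamma}{1-\gamma b(Q)}\ \text{ if }\gamma b(Q)<1,\qquad T(Q)=\infty\ \text{ otherwise}.
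$$

*(a) If $\gamma=0$, then $T(Q)=1$ for every $Q\in\mathcal Q$.*

*(b) If $0<\gamma<(2\nu-1)/(2\nu+1)$, the range of $T$ on $\mathcal Q$ is exactly*
$$
\left(1-\gamma,\ \frac{(1-\gamma)(2\nu-1)}{2\nu-1-\gamma(2\nu+1)}\right].
$$
*If $\gamma\ge(2\nu-1)/(2\nu+1)$, then $T(Q)=\infty$ for a symmetric two-point law.*

*(c) At the t law, $T=1$, and the influence function of $T$ is*
$$
-\frac{\gamma}{1-\gamma}\,\frac{(q+2)^2}{q-1}\left\{w(e)^2-\frac{6w(e)}{q+4}+\frac{3}{(q+2)(q+4)}\right\}.
$$

The influence function is bounded because $0\le w<1$. Parts (a) and (b) say more: below the threshold, no proportion of outliers of any size can drive $T$ to zero or infinity. The proof is in Appendix A.

### 3.2. Information consistency

Return to one curve with known mean and fixed $s$, so that $y_l=\tau_{0l}+\varepsilon_l$ with $\tau_0\in\mathbb R^n$ nonrandom. Let $p_0(Y)=\prod_lp_s(y_l-\tau_{0l})$, and define the information loss
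$$
F_n=\log p_0(Y)-\log p_{TP}(Y).
$$
For independent t errors, $EF_n$ is the Kullback–Leibler divergence $D[p_0,p_{TP}]$. For another data law $P$, it equals $D[P,p_{TP}]-D[P,p_0]$ whenever these are finite.

Put $\kappa_l(h)=E\{\rho_s(\varepsilon_l-h)-\rho_s(\varepsilon_l)\}$ and assume:

**(I)** $|\tau_{0l}|\le C_0$ and $\kappa_l(h)\ge\min(h^2,1)/C_0$ for all $l,h$.

**(M)** The errors are independent, or are $\phi$-mixing with $\sum_m\phi_m^{1/2}\le C_0$. They need not be identically distributed.

Condition (I) says that $\tau_0$ is the curve the t likelihood aims at. By Lemma 1 it holds for every $Q\in\mathcal Q$, centred at $m_Q$, when $s=s_Q$.

After centring at the minimizer, it also holds uniformly for t errors with a small enough fraction of arbitrary, time-varying contamination. Indeed, the t part of $\kappa_l$ is strongly convex near zero and is at least a multiple of $\log(1+h^2)$. The contaminating part has bounded second derivative and is $O(\log(2+|h|))$.

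Let $A=\operatorname{diag}(\kappa_l''(0))$, let $\Omega$ be the covariance matrix of the scores $\psi_l=\rho_s'(\varepsilon_l)$, and put
$$
G=K(\mathbf I+AK)^{-1},\qquad
\Lambda(f)=\tfrac12\|f\|_K^2+\sum_l\kappa_l(f_l-\tau_{0l}),\qquad
\Lambda_n=\min_{f\in\mathcal H_n}\Lambda(f).
$$
Finally, let $N=2+d_n+\Lambda_n$ and $\delta=(1-a)/6$.

**Theorem 2.** *Assume (K), (I) and (M). For every $n$, every design and every $r\ge1$,*
$$
\Big\|F_n-\Big\{\tfrac12\log\det(\mathbf I+AK)-\tfrac12\operatorname{tr}(G\Omega)+\Lambda_n\Big\}\Big\|_{L^r}\le CN^{1-\delta}, \tag{3.1}
$$
*where $C$ depends only on $r,a,C_0,\nu,s$. The same bound holds if $F_n$ is computed after up to $N^{1-2\delta}$ responses have been replaced by arbitrary values, with positions and values chosen after seeing the data.*

Lemma 3 bounds the first two terms by $Cn^a$, and $N\le Cn$. Hence $|EF_n-\Lambda_n|\le Cn^{1-\delta}$ uniformly over designs. For a fixed or random design, with the conditions holding given the design,
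$$
n^{-1}EF_n\to0\quad\text{if and only if}\quad E\Lambda_n=o(n).
$$
If the covariates have a common law $\mathcal U$, then $E\Lambda_n\le\frac12\|f\|_k^2+Cn\|f-\tau_0\|^2_{L^2(\mathcal U)}$ for each $f$ in the RKHS. Thus every bounded $\tau_0$ in the $L^2$ closure of the RKHS qualifies.

For independent t errors, $A=\Omega=\iota\mathbf I$, where $\iota=\nu(2\nu+1)/\{(\nu-1)(2\nu+3)\sigma^2\}$ is the Fisher information. Then
$$
D[p_0,p_{TP}]=\tfrac12\log\det(\mathbf I+\iota K)-\tfrac12d_n(\iota)+\Lambda_n+O(N^{1-\delta}).
$$
This replaces the $o(n)$ of Zhang et al. Theorem 2 is proved in Appendix B.

## 4. Examples

Let $\mathcal X=[0,1]^p$. The Matérn kernel of smoothness $\varsigma$ has the Sobolev space of order $\varsigma+p/2$ as its RKHS. Hence (K) holds with $a=p/(2\varsigma+p)$ (Birman and Solomjak, 1967). The RKHS of the squared exponential plus linear kernel of Zhang et al. embeds in all these spaces, so it also satisfies (K). Both processes have continuous paths.

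To check (S), let the covariates be i.i.d. with a positive continuous density. Let $\mathcal C=E(k_u\otimes k_u)$ on the RKHS, with eigenvalues $\lambda_m$, and let $\hat{\mathcal C}$ be its empirical version. Put
$$
\ell(u)=\|(\mathbf I+nx\mathcal C)^{-1/2}k_u\|_k^2=\sup\{f(u)^2:\|f\|_k^2+nx\|f\|_{L^2(\mathcal U)}^2\le1\}.
$$
The unit ball is uniformly Hölder continuous, so $\sup_u\ell(u)$ decays as a power of $n$. Rudelson's inequality, in the dimension-free form of Oliveira (2010), then gives $\mathbf I+nx\hat{\mathcal C}=(1+o_P(1))(\mathbf I+nx\mathcal C)$ as quadratic forms. With Chebyshev's inequality,
$$
d_n(x)=(1+o_P(1))\,x\sum_l\ell(u_l)=(1+o_P(1))\sum_m\frac{nx\lambda_m}{1+nx\lambda_m}.
$$
Convergence in probability suffices for Theorem 1, by passing to subsequences.

**Squared exponential plus linear kernel.** For the squared exponential part in one dimension, $\log\lambda_m\sim-m\log m$ (Widom, 1964). Taking tensor products gives
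$$
\#\{m:\lambda_m>1/t\}\sim(\log t/\log\log t)^p/p!.
$$
Neither the design density nor the finite-rank linear term changes this. The count varies slowly, so $\gamma=0$. A true amplitude in the search interval is therefore estimated consistently under every $Q\in\mathcal Q$.

**Matérn kernel.** Here $\lambda_m\sim Cm^{-1/a}$ (Widom, 1963), so $\gamma=p/(2\varsigma+p)$. Thus $T$ is bounded on $\mathcal Q$ if and only if
$$
p<\varsigma(2\nu-1).
$$
For $p=1$ and $\nu=2$, the exact ranges are:

| Smoothness $\varsigma$ | $1/2$ | $3/2$ | $5/2$ |
|---|---|---|---|
| Range of $T$ | $(1/2,\,3]$ | $(3/4,\,9/7]$ | $(5/6,\,15/13]$ |

## 5. Conclusion

The information loss of the t-likelihood model is a log determinant, minus a trace, plus an approximation error, whether or not the t law is correct. The trace term determines the bias of the estimated amplitude, and fitting the scale keeps this bias in an explicit range.

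Condition (K) is stronger than the kernel conditions of Zhang et al., although their kernel satisfies it. Theorem 2 is for fixed hyperparameters. Theorem 1 treats $B$ as a nuisance parameter and holds the shape of the kernel fixed. Both theorems concern the exact marginal likelihood rather than its Gaussian approximation. We do not claim that $\delta$ is optimal.

## Appendix A. Robustness

We use admissible losses, the functional $F(K,\tau_0)$ and Lemmas 3 and 6 from Appendix B. That appendix does not depend on this one.

Let $m_s$ minimize $R(\cdot,s)$, and put $L_s(e,h)=\rho_s(e-m_s-h)-\rho_s(e-m_s)$.

**Lemma 1.** *Let $Q\in\mathcal Q$. On a compact neighbourhood $S$ of $s_Q$, the minimizer $m_s$ is unique and continuously differentiable. For some $\epsilon_0>0$, the losses $L_s$ and $L_s\pm\epsilon_0\partial_sL_s$, $s\in S$, are admissible with a common constant. The functions*
$$
A_s=E\rho_s''(\varepsilon-m_s),\qquad b_s=E\rho_s'(\varepsilon-m_s)^2/A_s
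$$
*are continuous, and $b_{s_Q}=b(Q)$. The range of $b$ on $\mathcal Q$ is $(0,q/(q-2)]$.*

**Proof.** At $(m_Q,s_Q)$, the equation $\partial_sR=0$ reads $Ew=1/q$. Hence $0<v\le(q-1)/q^2$. At the argument $e-m_Q$,
$$
s^2\rho_s'^{\,2}=q^2w(1-w),\qquad s^2\rho_s''=q(1-w)(1-2w).
$$
So $s_Q^2A_{s_Q}=q-1-2qv>0$ and $b_{s_Q}=b(Q)$. This expression increases with $v$ and equals $q/(q-2)$ at $v=(q-1)/q^2$.

For $1/q<\pi\le1$, put mass $1-\pi$ at $0$ and $\pi/2$ at each of $\pm1$. This law is in $\mathcal Q$, and $m_Q=0$ by symmetry and uniqueness. It has $v=q^{-1}\{1-(q\pi)^{-1}\}$, so every value in the stated range occurs.

By dominated convergence, $\{R(m,s)-R(0,s)\}/\rho_s(m)\to1$ as $|m|\to\infty$. Also $R$ is locally Lipschitz in $s$, uniformly in $m$. Thus, for $s$ near $s_Q$, the function $R(\cdot,s)$ is uniformly strongly convex on a fixed interval around $m_Q$, and outside it exceeds its minimum by a fixed amount. This makes $L_s$ admissible. The implicit function theorem gives the smoothness of $m_s$.

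Finally, $\partial_sL_s$ and its first three derivatives in $h$ are bounded. Its mean has value and slope zero at $h=0$, since this holds for $EL_s$ at every $s\in S$. Hence $|E\partial_sL_s|\le C\min(h^2,1)$, and a small $\epsilon_0$ works. ∎

**Lemma 2.** *Let $\partial_h^2L\le c$, and put $H(K,\tau_0)=F(K,\tau_0)-\frac12\log\det(\mathbf I+cK)$. For every matrix $V$ with $n$ rows and every vector $z$,*
$$
H(K+VV^\top,\tau_0)\le H(K,\tau_0+Vz)+|z|^2/2.
$$
*In particular, $H$ is nonincreasing in $K$.*

**Proof.** Let $P(y)=e^{-F(K,-y)}$ and $\Xi=c(\mathbf I+cK)^{-1}$. The function $\varphi(h)=c|h|^2/2-\sum_lL(\varepsilon_l,h_l)$ is convex. Completing the square gives
$$
P(y)=\det(\mathbf I+cK)^{-1/2}e^{-y^\top\Xi y/2}\,E_\eta\exp\varphi\{(\mathbf I+cK)^{-1}y+\eta\},
$$
where $\eta\sim N(0,K(\mathbf I+cK)^{-1})$. The last factor is log-convex by Hölder's inequality, so $\nabla^2\log P\ge-\Xi$. For a standard normal vector $\zeta$,
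$$
\begin{aligned}
e^{-F(K+VV^\top,\tau_0)}
&=e^{-|z|^2/2}E_\zeta\{e^{z^\top\zeta}P(-\tau_0-Vz+V\zeta)\}\\
&\ge e^{-|z|^2/2}P(-\tau_0-Vz)\det(\mathbf I+V^\top\Xi V)^{-1/2}.
\end{aligned}
$$
Here we used the Hessian bound, and the fact that a linear term in the exponent can only increase a centred Gaussian integral. The last determinant equals $\det(\mathbf I+cK+cVV^\top)/\det(\mathbf I+cK)$. ∎

**Proof of Theorem 1.** Fix a curve. Let $\tau$ be its vector of true effects and $V$ its matrix of B-spline values. Let $R_n$ be $R$ with $Q$ replaced by the empirical law of its errors. Since B-splines sum to one, the negative log-likelihood of the curve is, up to a parameter-free term,
$$
nR_n(m_s,s)+F(\theta K,\tau+Vz), \tag{A.1}
$$
with loss $L_s$ and a bounded vector $z=z(B,s)$. After shrinking $S$, condition (T) provides, for each $s\in S$, a permitted $B_s$ that makes $z=0$ for all curves.

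Take $c=q/s_-^2$ and put
$$
K^{(0)}=\theta K,\qquad K^{(1)}=\theta K+VV^\top,\qquad H^{(m)}(\theta,s)=H(K^{(m)},\tau),\quad m=0,1.
$$
The matrix $V$ has bounded entries and a fixed number of columns. So both matrices satisfy the covering bound in (K), and by interlacing their effective dimensions are $d_n(x\theta)+O(1)$. Lemma 2 gives
$$
H(\theta K,\tau+Vz)\ge H^{(1)}(\theta,s)-C. \tag{A.2}
$$

For large $C_1$, the event
$$
\|\tau\|_\infty\le C_1,\qquad \tau^\top(\mathbf I+K)^{-1}\tau\le C_1d_n
$$
has probability close to one, uniformly in $n$. We work on it. Because $\kappa_l(h)\le Ch^2$, we have $N\le Cd_n$ for both matrices and every admissible loss. Theorem 2 for such a loss then gives
$$
E\{H(K^{(m)},\tau)^2\mid\tau\}\le Cd_n^2. \tag{A.3}
$$

*Step 1: the scale.* Fix $s\in[s_-,s_+]$ and $\epsilon>0$. The loss $L_s+\epsilon h^2/(1+h^2)$ is admissible, and the added term changes $F$ by at most $\epsilon n$. By (A.2), monotonicity in $\theta$ and (A.3),
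$$
\inf_{\theta,B}F(\theta K,\tau+Vz)\ge H^{(1)}(\theta_+,s)-C\ge-\epsilon n-O_P(d_n).
$$
Lemma 3 gives $d_n=o(n)$. So (A.1), divided by $n$, is at least $\min_mR(m,s)-o_P(1)$. This holds uniformly in $s$, because the log-likelihood divided by $n$ is uniformly Lipschitz in $s$. At $(B_{s_Q},s_Q,\theta_+)$ the same quantity tends to $R(m_Q,s_Q)$. Uniqueness of the minimizer of $R$ gives $\hat s\to s_Q$.

*Step 2: pointwise limit.* Put $\Gamma(x)=\int_1^xt^{\gamma-1}dt$ and
$$
\chi(\theta,s)=\Gamma(A_s\theta)+(\theta^0/\theta-b_s)(A_s\theta)^\gamma.
$$
Fix $s\in S$ and $\theta$. For either matrix $K^{(m)}$, we have $\operatorname{tr}(G\Omega)=b_sd_n(A_s\theta)+O(1)$. Lemma 6 gives
$$
2\Lambda_n=(\theta^0/\theta)\,d_n(A_s\theta)+o_P(d_n).
$$
For $m=1$ this also uses $0\le A_s\operatorname{tr}\{VV^\top(\mathbf I+A_sK^{(1)})^{-1}\}\le\operatorname{rank}V$. Since $\partial_x\log\det(\mathbf I+xK)=d_n(x)/x$, Theorem 2 and (S) give
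$$
2H^{(m)}(\theta,s)/d_n\to\chi(\theta,s)-\Gamma(c\theta)\quad\text{in probability}. \tag{A.4}
$$

*Step 3: uniformity.* With the loss $L_s+\epsilon\,\partial_sL_s$, the value of $H$ is concave in $\epsilon$. Its derivative at zero is $\partial_sH^{(m)}$, and lies between the difference quotients at $\pm\epsilon_0$. By Lemma 1 and (A.3),
$$
E\Big\{\int_S(\partial_sH^{(m)})^2\,ds\ \Big|\ \tau\Big\}\le Cd_n^2.
$$
By Cauchy–Schwarz, $H^{(m)}/d_n$ is stochastically equicontinuous in $s$. So (A.4) is uniform in $s\in S$ for each $\theta$. It is then uniform in $\theta$ too, since $H^{(m)}$ is monotone in $\theta$ and the limit is continuous.

*Step 4: the amplitude.* We have
$$
\partial_\theta\chi(\theta,s_Q)=A_{s_Q}^\gamma\theta^{\gamma-2}\big[\{1-\gamma b(Q)\}\theta-(1-\gamma)\theta^0\big].
$$
Thus the unique minimizer $\theta^*$ on $[\theta_-,\theta_+]$ is the limit in the theorem. Compare the estimator with $(B_{\hat s},\hat s,\theta^*_{ij})$. The terms $R_n$ cancel and the penalty is bounded. By (A.2) and the uniform form of (A.4),
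$$
\sum_{i,j}d_n^{ij}\{\chi_{ij}(\hat\theta_{ij},s_Q)-\chi_{ij}(\theta^*_{ij},s_Q)\}\le o_P(d_n).
$$
Every summand is nonnegative, so $\hat\theta_{ij}\to\theta^*_{ij}$. Parts (a) and (b) now follow from Lemma 1.

*Step 5: the influence function.* At the t law, $w\sim\mathrm{Beta}(1/2,(q-1)/2)$. Hence
$$
v=\frac{q-1}{q(q+2)},\quad b=1,\quad \frac{db}{dv}=\frac{(q+2)^2}{q-1},\quad E\{w(1-w)(1-2w)\}=v\,\frac{q-2}{q+4}.
$$
Differentiate along contamination by a point mass at $e$. Weak continuity and the implicit function theorem justify this. Terms from the change of location vanish by symmetry. As $\partial w/\partial\log s=-2w(1-w)$, the equation $Ew=1/q$ shows that $\log s_Q$ has derivative $\{w(e)-1/q\}/(2v)$. So $v$ has derivative
$$
w(e)\{1-w(e)\}-v-\frac{q-2}{q+4}\Big\{w(e)-\frac1q\Big\}.
$$
Multiplying by $db/dv$ and by $dT/db=\gamma/(1-\gamma)$ gives (c). ∎

## Appendix B. Information consistency

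Call a Borel loss $L(e,h)$ *admissible* if $L(e,0)=0$, its first three derivatives in $h$ are bounded by $C_0$, and
$$
|L(e,h)|\le C_0\log(2+|h|),\qquad \kappa_l(h):=EL(\varepsilon_l,h)\ge\min(h^2,1)/C_0.
$$
Under (I), and after enlarging $C_0$, the loss $\rho_s(e-h)-\rho_s(e)$ is admissible. The growth bound follows from $1+(x+y)^2\le2(1+x^2)(1+y^2)$. Put
$$
\mathcal L(h)=\sum_lL(\varepsilon_l,h_l),\qquad F(K,\tau_0)=-\log\int e^{-\mathcal L(x-\tau_0)}N(dx;0,K).
$$
We prove Theorem 2 for every admissible loss, with $F_n=F(K,\tau_0)$ and $\psi_l=-\partial_hL(\varepsilon_l,0)$. From (K) we use only $K_{ll}\le C_0$ and the covering bound for $\{f\in\mathcal H_n:\|f\|_K\le1\}$. Admissibility gives $E\psi=0$ and $2/C_0\le A_{ll}\le C_0$.

The letter $C$ denotes a constant depending only on $a$ and $C_0$. The letter $Z$ denotes a random variable, at least one, whose $r$th moment is bounded in terms of $r,a,C_0$ for every $r$. Both may change from line to line. Sums, products, fixed positive powers and conditional expectations of such variables are of the same kind. We write $\|\cdot\|_{sg}$ for the sub-Gaussian norm.

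Three published results are used.

* **Concentration** (Samson, 2000). Under (M), if $|w_l|\le1$ and $\varphi$ is convex and 1-Lipschitz, then $\varphi(w_1(\varepsilon_1),\dots,w_n(\varepsilon_n))$ minus its mean has sub-Gaussian norm at most $C$. In particular, a centred sum $\sum_lw_l(\varepsilon_l)$ of bounded terms has norm at most $C(\sum_l\|w_l\|_\infty^2)^{1/2}$.
* **Chaining** (Vershynin, 2018, Theorem 8.1.6). Suppose the index set has diameter $D$ and covering numbers $\mathcal N(\epsilon)$ for the distance $\|X_f-X_{f'}\|_{sg}$. Then the $L^r$ norm of $\sup|X_f-X_{f'}|$ is at most $C_r\{D+\int_0^D\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\}$.
* **Transport** (Talagrand, 1996). If $\Pi_*$ is Gaussian with covariance $G$ and $D[P,\Pi_*]<\infty$, there is a coupling $g\sim\Pi_*$, $g+f\sim P$ with $\frac12E\|f\|_G^2\le D[P,\Pi_*]$.

**Lemma 3.** *We have $d_n\le\log\det(\mathbf I+K)\le Cn^a$. For every $M\ge1+d_n$, $\sum_lG_{ll}^{3/2}\le CM^{1-3\delta}$.*

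**Proof.** Let $S$ be a set of $m$ indices, and let $\lambda_j$ be the $j$th largest eigenvalue of $K_{SS}$. The restriction of the unit ball to $S$ contains a $j$-dimensional Euclidean ball of radius $\sqrt{\lambda_j}$. Covering it takes at least $2^j$ sup-norm balls of radius $\frac12\sqrt{\lambda_j/m}$. So (K) gives $\lambda_j\le Cmj^{-1/a}$. Taking $m=n$ proves the first claim.

The matrix $G$ is the posterior covariance of $N(0,K)$ observed with independent normal errors of variances $1/A_{ll}$. Discarding the observations outside $S$ increases it. Therefore
$$
\sum_{l\in S}G_{ll}\le C\sum_j\min(\lambda_j,1)\le Cm^a.
$$
Also $G\le C\mathbf I$ and $\operatorname{tr}G\le Cd_n$. Let $S$ index the $\min(n,\lceil M\rceil)$ largest diagonal entries. They contribute at most $CM^a$ to $\sum_l G_{ll}^{3/2}$. The other entries are at most $CM^{a-1}$, so they contribute at most $CM^{(1+a)/2}=CM^{1-3\delta}$. ∎

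**Lemma 4.** *Let $M_0\ge2$, and let $\mathcal E(f)\ge\|f\|_K^2$ be continuous on $\mathcal H_n$. Suppose a continuous process satisfies, for all $M\ge M_0$ and $f,f'\in\{\mathcal E\le M\}$,*
$$
\|X_f\|_{sg}\le C\sqrt M\log M,\qquad \|X_f-X_{f'}\|_{sg}\le C\sqrt M\,\|f-f'\|_\infty.
$$
*Then $|X_f|\le Z\{M_0+\mathcal E(f)\}^{1-\delta}$ simultaneously for all $f$.*

**Proof.** By (K), the set $\{\mathcal E\le M\}$ has $\log\mathcal N(\epsilon)\le C(M/\epsilon)^{2a}$. Its diameter is at most $C\sqrt M\log M$. Chaining gives
$$
\Big\|\sup_{\mathcal E\le M}|X_f|\Big\|_{L^r}\le C_rM^{(1+a)/2}\log M\le C_rM^{1-2\delta}.
$$
With $M_j=2^jM_0$, take $Z=1+2\sum_{j\ge0}M_j^{\delta-1}\sup_{\mathcal E\le M_j}|X_f|$. ∎

Write $\bar x$ for $x$ clipped to $[-1,1]$, coordinatewise. For $f\in\mathcal H_n$, put
$$
h=f-\tau_0,\qquad U(f)=f-\bar h,\qquad \mathcal E(f)=\|f\|_K^2+|\bar h|^2.
$$
Admissibility gives $\mathcal E(f)\le C\Lambda(f)$. We need three elementary inequalities.

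First, $U$ is 1-Lipschitz in each coordinate, and $U(f)_l=\tau_{0l}$ unless $|h_l|>1$. If $\mathcal E(f)\le M$, there are at most $M$ such coordinates. Thus
$$
|U(f)-U(f')|\le\sqrt{2M}\,\|f-f'\|_\infty\qquad\text{on }\{\mathcal E\le M\}. \tag{B.1}
$$

Second, for real $x,y$,
$$
\big|\kappa_l(x+y)-\kappa_l(y)-A_{ll}x\bar y-\tfrac12A_{ll}x^2\big|+\big|\overline{x+y}-\bar y-x\big|\le C(|x|\bar y^2+|x|^3). \tag{B.2}
$$
For the first term, use Taylor's formula with $\kappa_l'(y)=A_{ll}\bar y+O(\bar y^2)$ and $\kappa_l''(y)=A_{ll}+O(|\bar y|)$. The second term is at most $|x|$, and vanishes when $|x|,|y|\le1/2$. For vectors, Hölder's inequality bounds the sum of the right sides by $C(\|x\|_3|\bar y|^{4/3}+\|x\|_3^3)$.

Third, for $z,M\ge1$, $0\le x_0\le M$ and $x\ge x_0$,
$$
x-z(M+x)^{1-\delta}\ge x_0-3z^{1/\delta}M^{1-\delta}. \tag{B.3}
$$
This follows from Young's inequality in the form $z(M+x)^{1-\delta}\le z^{1/\delta}M^{1-\delta}+M^{-\delta}(M+x)$.

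Now let $\Pi_*=N(G\psi,G)$ and $\Delta(x)=\mathcal L(x-\tau_0)-\frac12x^\top Ax+\psi^\top x$. Completing the square gives the exact identity
$$
F_n=\tfrac12\log\det(\mathbf I+AK)-\tfrac12\psi^\top G\psi-\log\int e^{-\Delta}\,d\Pi_*. \tag{B.4}
$$
The measure $\Pi_*$ lives on $\mathcal H_n$, where $\|f\|_G^2=\|f\|_K^2+f^\top Af$. Let $\xi\sim N(0,G)$ be independent of the errors, and put
$$
g=G\psi+\xi,\qquad \Psi(f)=\Delta(g+f)+\tfrac12\|f\|_G^2.
$$

**Lemma 5.** *We have*
$$
|\psi^\top G\psi-\operatorname{tr}(G\Omega)|\le Z\sqrt N,\qquad \|G\psi\|_K^2+|G\psi|^2+|\xi|^2\le ZN, \tag{B.5}
$$
*and, simultaneously for all $f\in\mathcal H_n$,*
$$
|\Psi(f)-\Lambda(f)+\xi^\top AU(f)|\le Z\{N+\Lambda(f)\}^{1-\delta}. \tag{B.6}
$$

**Proof.** Concentration gives $\Omega\le C\mathbf I$, so $\operatorname{tr}(G\Omega)\le CN$. Applied to the convex Lipschitz function $|G^{1/2}\psi|$, it gives the first bound in (B.5). The second follows from $\|G\psi\|_G^2=\psi^\top G\psi$ and $\operatorname{tr}G\le CN$.

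Since $G^2\le CG$, we have $\|g_l\|_{sg}\le C\sqrt{G_{ll}}$. Minkowski's inequality and Lemma 3 then give $\|g\|_3^3\le ZN^{1-3\delta}$.

Put $r_l(x)=L(\varepsilon_l,x)+\psi_l\bar x-\kappa_l(x)$, which has mean zero. Substitute this in $\Psi$ and apply (B.2) with $x=g_l$, $y=h_l$. The result is
$$
\begin{aligned}
\Psi(f)={}&\Lambda(f)-\xi^\top AU(f)+\psi^\top(\mathbf I-GA)U(f)+\sum_lr_l(g_l+h_l)\\
&+O(\|g\|_3|\bar h|^{4/3}+\|g\|_3^3).
\end{aligned}
$$
The last term is at most $Z\{N+\Lambda(f)\}^{1-\delta}$. It remains to bound the two before it.

For the linear term, $\|\mathbf I-GA\|\le C$ and $(\mathbf I-GA)K=G$. Writing $f=Kx$ and using $G^2\le CK$ gives $|(\mathbf I-GA)f|\le C\|f\|_K$. Hence $|(\mathbf I-GA)U(f)|\le C\sqrt M$ on $\{\mathcal E\le M\}$. By (B.1) and concentration, Lemma 4 applies with $M_0=N$.

For the sum, $r_l$ is Lipschitz and $|r_l'(x)|\le C|\bar x|$ for $x\ne\pm1$. Consequently, for every value of $\varepsilon_l$,
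$$
|r_l(x)|\le C|\bar x|\log(2+|x|),\qquad |r_l(x)-r_l(y)|\le C(|\bar x|+|\bar y|)\,|x-y|.
$$
Condition on $\xi$, and let $X_f=\sum_lr_l(\xi_l+f_l-\tau_{0l})$ and $M_0=N+|\xi|^2$. If $M\ge M_0$ and $\mathcal E(f)\le M$, the vector $x=\xi+f-\tau_0$ has $|\bar x|\le2\sqrt M$ and $\|x\|_\infty\le C\sqrt M$. So concentration verifies the hypotheses of Lemma 4, with constants free of $\xi$.

The resulting bound holds for all $f$ at once. We may therefore evaluate it at $f+G\psi$, where $\mathcal E(f+G\psi)\le Z\{N+\Lambda(f)\}$ by (B.5). This proves (B.6). ∎

**Proof of Theorem 2.** By (B.4) and (B.5), it suffices to prove
$$
\Big|-\log\int e^{-\Delta}d\Pi_*-\Lambda_n\Big|\le ZN^{1-\delta}. \tag{B.7}
$$

*Upper bound.* Let $f_*$ minimize $\Lambda$. Shift $\Pi_*$ by $f_*$ and apply Jensen's inequality. By (B.6) and $E\xi=0$,
$$
-\log\int e^{-\Delta}d\Pi_*\le E_\xi\Psi(f_*)\le\Lambda_n+ZN^{1-\delta}.
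$$

*A partition.* In the transport coupling, $f$ depends on $\xi$, so $\xi^\top AU(f)$ need not have mean zero. We control it by working in one bounded cell at a time.

Let $M_j=2^jN$. Let $\mathcal V_j$ be the set of points of $\mathcal H_n$ within Euclidean distance $\sqrt{M_j}$ of $\{\mathcal E\le M_j\}$, and put $\mathcal V_{-1}=\emptyset$. These sets increase to $\mathcal H_n$.

By (K), $\{\mathcal E\le M_j\}$ contains a sup-norm 1-net of size at most $\exp(CM_j^a)$. By (B.1) and $f=U(f)+\bar h$, this is also a Euclidean $4\sqrt{M_j}$-net. So $\mathcal V_j\setminus\mathcal V_{j-1}$ splits into at most $\exp(CM_j^a)$ nonrandom Borel cells, each inside a Euclidean ball of radius $5\sqrt{M_j}$.

*Lower bound in one cell.* Fix a cell $\mathcal D$ of level $j$ with $\Pi_*(\mathcal D)>0$, and let $f_\circ$ be the centre of its ball. Suppose $g+f\in\mathcal D$. If $j\ge1$, then $g+f\notin\mathcal V_{j-1}$, so $\mathcal E(f)>M_{j-1}$ or $|g|^2>M_{j-1}$. In all cases,
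$$
M_j\le2\{N+\mathcal E(f)+|g|^2\},\qquad |f-f_\circ|\le5\sqrt{M_j}+|g|.
$$
With a variable $Z$ that does not depend on the cell, it follows that
$$
M_j+|f-f_\circ|^2\le Z\{N+\Lambda(f)\}. \tag{B.8}
$$

Apply Lemma 4 to the Gaussian process $\xi^\top A\{U(f)-U(f_\circ)\}$, with $M_0=N$ and with $\mathcal E(f)+|f-f_\circ|^2$ in place of $\mathcal E(f)$. The hypotheses follow from $G\le C\mathbf I$, from $|U(f)-U(f_\circ)|\le|f-f_\circ|$ and from (B.1). Call the resulting variable $Z_{\mathcal D}$. It is a function of $\xi$ alone, and its moments are bounded uniformly over cells.

Combine this with (B.6) and (B.8), and then use (B.3). Whenever $g+f\in\mathcal D$,
$$
\begin{aligned}
\Psi(f)+\xi^\top AU(f_\circ)
&\ge\Lambda(f)+M_j^{1-\delta}-ZZ_{\mathcal D}\{N+\Lambda(f)\}^{1-\delta}\\
&\ge\Lambda_n+M_j^{1-\delta}-3(ZZ_{\mathcal D})^{1/\delta}N^{1-\delta}.
\end{aligned} \tag{B.9}
$$

Fix the errors, and let $P$ be the probability measure proportional to $1_{\mathcal D}e^{-\Delta}\Pi_*$. Under the transport coupling of $\Pi_*$ and $P$,
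$$
-\log\int_{\mathcal D}e^{-\Delta}d\Pi_*=D[P,\Pi_*]+\int\Delta\,dP\ge E\Psi(f).
$$
In this coupling $\xi=g-G\psi$ still has law $N(0,G)$. Thus $\xi^\top AU(f_\circ)$ has mean zero. By Cauchy–Schwarz,
$$
E_\xi(ZZ_{\mathcal D})^{1/\delta}\le C(E_\xi Z^{2/\delta})^{1/2},
$$
and the right side does not depend on the cell. So (B.9) gives, with one variable $Z$ for all cells,
$$
\int_{\mathcal D}e^{-\Delta}d\Pi_*\le\exp(-\Lambda_n-M_j^{1-\delta}+ZN^{1-\delta}).
$$

*Summation.* Since $a<1-\delta$, we have $\sum_j\exp(CM_j^a-M_j^{1-\delta})\le C$. Summing over the cells proves (B.7), and hence (3.1).

*Replaced responses.* Keep $\psi$ and $\Pi_*$ as defined from the original errors. Identity (B.4) holds for the altered $\mathcal L$ as well. The alteration changes $\Psi(f)$ by at most
$$
2C_0N^{1-2\delta}\log(2+\|g+h\|_\infty).
$$
Since $\|g+h\|_\infty^2\le Z\{N+\Lambda(f)\}$, this is at most $Z\{N+\Lambda(f)\}^{1-\delta}$. So (B.6) still holds, and the rest of the proof is unchanged. ∎

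The last lemma evaluates $\Lambda_n$ for a Gaussian true curve, as needed in Appendix A.

**Lemma 6.** *Suppose $A$ is a multiple of the identity, treated as a scalar, and $\tau_0\sim N(0,\Sigma)$ with $\Sigma\le C_0K$. Then*
$$
\Big|\Lambda_n-\frac A2\operatorname{tr}\{\Sigma(\mathbf I+AK)^{-1}\}\Big|\le Z(2+d_n)^{1-\delta}.
$$

**Proof.** Put $M_0=2+d_n$, $e=-(\mathbf I+AK)^{-1}\tau_0$ and $f_0=\tau_0+e=-AKe$. Let $\Lambda^0$ be $\Lambda$ with $\tau_0$ replaced by zero. By (B.2),
$$
\Lambda(f_0+f)=\frac A2\tau_0^\top(\mathbf I+AK)^{-1}\tau_0+\Lambda^0(f)-Ae^\top(f-\bar f)+O(\|e\|_3|\bar f|^{4/3}+\|e\|_3^3).
$$
We have $\operatorname{Cov}(e)\le CK(\mathbf I+AK)^{-2}\le CG$. Lemma 3 therefore gives $\|e\|_3^3\le ZM_0^{1-3\delta}$.

The same covariance bound gives $\operatorname{Var}(e^\top f)\le C\|f\|_K^2$ and $\operatorname{Var}(e^\top x)\le C|x|^2$ for all $x\in\mathbb R^n$. With (B.1) for the zero target, Lemma 4 applies to $e^\top(f-\bar f)$. So the last two terms in the display are at most $Z\{M_0+\Lambda^0(f)\}^{1-\delta}$ in absolute value.

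Take $f=0$ for an upper bound on $\Lambda_n$, and use (B.3) with $x_0=0$ for a lower bound. This puts $\Lambda_n$ within $ZM_0^{1-\delta}$ of the quadratic form in $\tau_0$. That form has the stated mean and variance at most $Cd_n$. As it is a Gaussian quadratic form, it lies within $Z\sqrt{M_0}$ of its mean. ∎
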